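# From Small Graphs to Mixtures: The Identifiability Threshold for Graphon Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A heterogeneous graph dataset can be modeled as a mixture of graphons whose components are described by their motif densities. Such datasets often contain many graphs, each of them small. We ask how many components can be recovered from an unlimited supply of graphs on $n$ vertices. Let $g_h$ be the number of unlabeled graphs on $h=\lfloor n/2\rfloor-1$ vertices. For generic mixtures, the answer is $(1+o(1))g_h$ when $n$ is even and $(5/2+o(1))g_h$ when $n$ is odd. Below this threshold, the data determine the mixing weights and each component's densities of all motifs on at most $h$ vertices. Above it, they determine neither the weight nor the edge density of any component. We also find the largest recoverable motif size, which has an additional transition at $(2+o(1))g_h$ for odd $n$. Recovering the $k$-vertex motif densities of $K$ generic components, with $k$ fixed, therefore takes $(1+o(1))\sqrt{8\log_2K}$ vertices per graph. The worst case takes exactly $(2K-1)k$.

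## 1. Introduction

Collections of networks often combine several populations. Methods for separating them use spectral moments (Mukherjee et al., 2017), estimated graphons (Sabanayagam et al., 2022), or block models (Rebafka, 2022). Azizpour, Ramezanpour and Segarra (2025) cluster the empirical motif densities of the graphs, estimate a graphon for each cluster, and use the resulting mixture for mixup and contrastive learning.

Their guarantee is a concentration bound, which improves as the individual graphs grow. However, several of their benchmarks average fewer than twenty vertices per graph. For this regime they suggest that averaging over many graphs can offset the noise in each one. This raises a question that precedes the choice of algorithm: *when can the number of graphs make up for their size?*

The closest theory concerns mixtures observed through groups of independent samples. There, $2K-1$ samples per group are necessary and sufficient in the worst case, and three suffice for linearly independent components (Allman et al., 2009; Vandermeulen & Scott, 2019). Vandermeulen & Saitenmacher (2022) give sharp bounds between these extremes. Splitting a graph into disjoint vertex sets turns these results into sufficient conditions for graphon mixtures. It discards the edges between the sets, so it gives no necessary condition. Identifiability results for block models (Allman et al., 2011) address another problem, in which the vertices of a graph carry the latent classes.

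We answer the question using the entire law of the observed graph. To our knowledge, no threshold for this problem was previously known. The contributions are the following.

- We determine the number of identifiable generic components up to an exponentially small relative error (Theorem 3.1). This gives the exact minimum graph size for almost every $K$.
- We determine which motif sizes can be recovered (Theorem 3.3). For $K\le g_h$, the absence of component labels costs exactly $\min\{r:g_r\ge K\}$ vertices.
- We give the exact worst-case graph size (Proposition 3.4). For seven components and four-vertex motifs it is 52, while the generic answer is 10.

## 2. Preliminary

### 2.1 Graphons and motif densities

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The graph $\mathbb G(n,W)$ has independent uniform latent positions $\eta_1,\dots,\eta_n$. Given these, each pair $ij$ is an edge independently with probability $W(\eta_i,\eta_j)$. The density of a motif $F$ is

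$$t(F,W)=\mathbb E\prod_{ij\in E(F)}W(\eta_i,\eta_j).$$

It is multiplicative over connected components and continuous in cut distance (Lovász, 2012).

Let $g_j$ count the unlabeled graphs on $j$ vertices, and let $c_j$ count the connected ones. Thus $g_1,g_2,\ldots=1,2,4,11,34,156,\ldots$, and $g_j\sim2^{\binom j2}/j!$ (Harary & Palmer, 1973). The *moment vector* $v_k(W)$ lists the densities of the $d_k=c_2+\dots+c_k$ connected motifs with between 2 and $k$ vertices. We use the theorem of Erdős, Lovász and Spencer (1979) that

$$S_k=\{v_k(W):W\text{ a graphon}\}\subset\mathbb R^{d_k}\quad\text{has nonempty interior.}$$

### 2.2 Graphon mixtures and identifiability

A *$K$-mixture* $\mu$ consists of graphons $W_1,\dots,W_K$ and positive weights $\pi_1,\dots,\pi_K$ with sum one. An observation is a draw from $\mathbb G(n,W_i)$, where the hidden index $i$ has law $\pi$.

For $2\le k\le n$, we call $\mu$ *$(n,k)$-identifiable* if every mixture with at most $K$ components and the same law on $n$-vertex graphs has the same measure

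$$\sum_i\pi_i\,\delta_{v_k(W_i)}.$$

This property is preserved when $n$ increases or $k$ decreases.

A statement holds for *generic* $K$-mixtures if it holds whenever

1. each $x_i=v_n(W_i)$ is an interior point of $S_n$, and
2. $P(\pi,x_1,\dots,x_K)\ne0$, for some fixed polynomial $P$ that is not identically zero on $\{\sum_i\pi_i=1\}$.

We always include the condition that the edge densities are distinct. The competing mixtures need not be generic.

**Lemma 2.1.** *For every such $P$, these conditions define an open dense set of $K$-mixtures, with cut distance on the components.*

The proof is in Appendix B.

### 2.3 The observed moments

Introduce a variable $x_F$ of *degree* $|V(F)|$ for each connected motif $F$ with at least two vertices. Degrees of polynomials refer to this grading. The variables for the edge, the two-edge path and the triangle are written $e,p,\tau$.

Let $R_j$ be the space of polynomials of degree at most $j$. Let $R_j^s$ be the subspace that uses only variables of degree at most $s$. Monomials correspond to graphs without isolated vertices, so $\dim R_j=g_j$. Write $g(j,s)=\dim R_j^s$.

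The observed graph contains a given labeled graph $F$ with probability $\sum_i\pi_it(F,W_i)$. By inclusion–exclusion these probabilities determine its law, a fact known as the Möbius parametrization (Lauritzen et al., 2019). Hence **two mixtures have the same law on $n$ vertices exactly when they have the same moments**

$$\mu(f)=\sum_i\pi_if(x_i)\qquad\text{for all }f\in R_n.\tag{1}$$

## 3. Main Results

Section 3.1 gives the number of recoverable components, Section 3.2 the recoverable motif sizes, and Section 3.3 the worst case. We take $K\ge2$ and set

$$h=\lfloor n/2\rfloor-1,\qquad r(K)=\min\{r:g_r\ge K\},\qquad q=\begin{cases}2,&n\text{ even},\\5,&n\text{ odd}.\end{cases}$$

The error term $\varepsilon_n=O(2^{-n/8})$ is defined explicitly in (3).

### 3.1 The Number of Identifiable Components

**Theorem 3.1 (Identifiability threshold).** *For all sufficiently large $n$, the following hold for generic $K$-mixtures.*

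*(a) If $K\le(q/2-\varepsilon_n)g_h$, the mixture is $(n,h)$-identifiable.*

*(b) If $K\ge(q/2+\varepsilon_n)g_h$, it is not $(n,2)$-identifiable. Moreover, for each $i$, every sufficiently small change of $(\pi_i,v_h(W_i))$ is realized by a $K$-mixture with exactly the same law on $n$ vertices.*

Part (b) is proved in Appendix D and part (a) in Appendix E.

An informal count explains the constants. Densities of motifs with more than $h$ vertices can be adjusted to absorb the equations in which they occur. Almost all remaining equations involve two disjoint $h$-vertex motifs, which leave room for two or three more vertices. For even $n$, the available third factors are $1$ and $e$. For odd $n$, they are $1,e,p,\tau$. In the odd case a rank constraint also reveals the factor $e^2$, although the corresponding motif has $n+1$ vertices.

This gives $q$ symmetric matrices, or about $qg_h^2/2$ equations, for about $Kg_h$ unknowns. The proofs show that this count is attained on both sides of the threshold. For odd $n$ they treat tensors whose rank exceeds their matrix dimension, where the linear independence used in grouped-sample arguments fails.

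**Corollary 3.2 (Minimum graph size).** *Fix $k\ge2$. Let $n^*$ be the least $n$ for which generic $K$-mixtures are $(n,k)$-identifiable, and put $r=r(K)$. For large $K$ we have $2r\le n^*\le2r+2$, so $n^*\sim\sqrt{8\log_2K}$. With $\varepsilon=\max(\varepsilon_{2r},\varepsilon_{2r+1})$,*

$$n^*=\begin{cases}2r+1,&(1+\varepsilon)g_{r-1}\le K\le(\tfrac52-\varepsilon)g_{r-1},\\[2pt]2r+2,&(\tfrac52+\varepsilon)g_{r-1}\le K\le g_r.\end{cases}$$

*These cases cover a set of integers $K$ of natural density one.*

*Proof.* Apply Theorem 3.1 with $n=2r-1,2r,2r+1$, and Theorem 3.3(a) below with $n=2r+2$. Use $g_{j+1}/g_j\to\infty$ and $\log_2g_j\sim j^2/2$. ∎

### 3.2 The Largest Identifiable Motifs

If component labels were observed, graphs on $n$ vertices would reveal every $v_n(W_i)$. Our second theorem measures the loss when the labels are hidden.

**Theorem 3.3 (Recoverable motif size).** *Let $k^*$ be the largest $k$ for which a mixture is $(n,k)$-identifiable. For generic $K$-mixtures:*

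*(a) If $n\ge6$ and $K\le g_h$, then $k^*=n-r(K)$.*

*(b) If $n$ is odd and large, and $g_h<K\le(2-\varepsilon_n)g_h$, then $k^*=n-r(K)=h+2$.*

*(c) If $n$ is odd and large, and $(2+\varepsilon_n)g_h\le K\le(\frac52-\varepsilon_n)g_h$, then $k^*=h$.*

The proof is in Appendices C and E. In case (c), the weights and the small motifs are determined, but the densities of larger motifs can be rotated among the components without changing the data.

The positive half of (a) applies the classical simultaneous diagonalization method (Leurgans et al., 1993). It yields an estimator with error $O_P(T^{-1/2})$ from $T$ graphs of fixed size, given in Appendix A.

### 3.3 The Worst Case

**Proposition 3.4.** *Let $2\le k\le n$. Every $K$-mixture is $(n,k)$-identifiable if and only if $n\ge(2K-1)k$.*

The proof, in Appendix F, combines the usual $2K-1$ moment argument with the Erdős–Lovász–Spencer theorem. In the worst case, nothing improves on splitting each graph into $2K-1$ disjoint samples of size $k$.

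## 4. Small-Graph Examples

The same method gives a bound for every $n\ge6$. Define

$$\Lambda=R^h_{n-h-1},\qquad V=R_n^h+\operatorname{span}\{ff':f,f'\in\Lambda\}.\tag{2}$$

For even $n$, this is simply $V=R^h_n$.

**Proposition 4.1.** *If $K(d_h+1)>\dim V$, generic $K$-mixtures are not $(n,h)$-identifiable.*

The proof is in Appendix D. Counting monomials, with $c_2,\dots,c_5=1,2,6,21$, gives Table 1.

**Table 1.** Bounds on $K$ for generic $(n,h)$-identifiability.

| $n$ | $h$ | $d_h+1$ | $\dim V$ | Identifiable | Not identifiable |
|---|---|---|---|---|---|
| 6 | 2 | 2 | 4 | $K\le2$ | $K\ge3$ |
| 7 | 2 | 2 | 5 | $K\le2$ | $K\ge3$ |
| 8 | 3 | 4 | 17 | $K\le4$ | $K\ge5$ |
| 9 | 3 | 4 | 26 | $K\le4$ | $K\ge7$ |
| 10 | 4 | 10 | 135 | $K\le11$ | $K\ge14$ |
| 12 | 5 | 31 | 1544 | $K\le34$ | $K\ge50$ |

The synthetic study of Azizpour et al. uses seven components and motifs on at most four vertices. For seven generic components, ten vertices are necessary and sufficient to recover these moment vectors. Ten vertices also recover the densities of all six-vertex motifs, but not of all seven-vertex motifs. A guarantee for every seven-component mixture requires 52 vertices.

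## 5. Conclusion

Many small graphs identify a generic graphon mixture up to a sharp limit on the number of components. The limit is $2^{(1+o(1))n^2/8}$, about the fourth root of the number of possible observations, and its leading constant depends on the parity of $n$. Beyond it, additional graphs cannot determine even one mixing weight.

## A. Algorithm

**Algorithm 1 (Mixture recovery for $K\le g_h$).** The input is the list of moments (1). Put $r=r(K)$.

1. Choose a column vector $\phi$ of $K$ distinct monomials in $R_r$, with first entry $1$.
2. Form $H_0=\mu(\phi\phi^\top)$ and $H_1=\mu(e\,\phi\phi^\top)$.
3. Let the columns of $\Phi$ be the eigenvectors of $H_1H_0^{-1}$, scaled to have first entry $1$.
4. Return $\pi=\Phi^{-1}\mu(\phi)$. For each connected $F$ with at most $n-r$ vertices, return the component densities $\operatorname{diag}(\pi)^{-1}\Phi^{-1}\mu(x_F\phi)$.

Appendix C shows that, generically, $H_0$ is invertible, the eigenvalues are simple, and the output is correct. The output is therefore a smooth function of the input near the true moments.

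Given $T$ independent graphs, estimate each moment by the average injective density of the corresponding, possibly disconnected, motif. These averages are unbiased and have variance at most $1/T$. For a fixed generic mixture, the output thus has error $O_P(T^{-1/2})$, up to relabeling.

## B. Genericity and Counting

We repeatedly use the fact that evaluating an $m$-dimensional space of polynomials at $K$ generic points has rank $\min(m,K)$. Indeed, while the kernel is nonzero, a suitable additional point reduces its dimension by one.

**Proof of Lemma 2.1.** Openness follows from the continuity of $v_n$.

For density, note that $v_n$ is polynomial on step functions with $j!$ equal steps. The Zariski closures of the images form an increasing sequence of irreducible varieties, which must stabilize. The limit contains $S_n$, because step graphons are dense. Since $S_n$ has interior points, the limit is $\mathbb R^{d_n}$.

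Hence there are a step graphon $U$ with values in $(0,1)$ and step functions $\Delta_1,\dots,\Delta_{d_n}$ such that the Jacobian determinant $J(U)$ of $v_n$ in these directions is nonzero.

For any graphon $W$, put $W_\lambda=(1-\lambda)W+\lambda U$. Then $J(W_\lambda)$ is a polynomial in $\lambda$ that is nonzero at $1$, so it is nonzero for all small $\lambda>0$. Also, $W_\lambda$ is bounded away from $0$ and $1$. By the inverse function theorem, arbitrarily small perturbations of $W_\lambda$ realize an open set of moment vectors. Apply this to each component, and perturb the weights, to avoid $\{P=0\}$. ∎

**Lemma B.1.** *Let $B_h=\max_{2\le s\le h-1}g(2h+4-s,s)$. Then $B_h=O(2^{-h/4}g_h)$.*

*Proof.* The number $g(2h+4-s,s)$ counts graphs on $2h+4-s$ vertices whose components have at most $s$ vertices. There are $2^{O(\sqrt h)}$ possible lists of component sizes. Fix one, with largest size $h-j\le s$, so that $j\ge1$.

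The other components contain at most $2j+4$ vertices in total. Each has at most $m=\min(h-j,2j+4)$ vertices. The number of graphs with this list is therefore at most $g_{h-j}2^{(j+2)(m-1)}$. By the asymptotic formula for $g_j$, this is $O(2^Eg_h)$, where

$$E=j\log_2h-jh+\tfrac12j(j+1)+(j+2)(m-1).$$

If $j\le h/5$, then $m\le2j+4$ gives $E\le j(\log_2h+14-h/2)$. If $j>h/5$, then $m\le h-j$ gives $E\le j\log_2h+2h-j^2/2$. In both cases $E\le-h/3$ for large $h$. Summing over the lists proves the lemma. ∎

Define

$$\varepsilon_n=(3B_h+16)/g_h.\tag{3}$$

For $h\ge3$, separating the variables of degree $h$ gives $g_h=c_h+g(h,h-1)$ and $g(h+2,h)=2c_h+g(h+2,h-1)$. Both remainders are at most $g(h+5,h-1)\le B_h$. Consequently,

$$g_h-B_h\le c_h\le g_h,\qquad 2g_h-2B_h\le g(h+2,h)\le2g_h+B_h.\tag{4}$$

## C. Proof of Theorem 3.3(a)

Since $r=r(K)\le h$, all moments used by Algorithm 1 have degree at most $n$. Let $\Phi$ have columns $\phi(x_i)$, and put $\Pi=\operatorname{diag}(\pi_i)$ and $E=\operatorname{diag}(e(x_i))$. Generically $\Phi$ is invertible, and

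$$H_0=\Phi\Pi\Phi^\top,\qquad H_1H_0^{-1}=\Phi E\Phi^{-1}.$$

A competing mixture has the same invertible $H_0$. It therefore has exactly $K$ components and an invertible matrix $\Phi'$, whose columns are eigenvectors of $H_1H_0^{-1}$. The eigenvalues are distinct and each column starts with $1$, so $\Phi'=\Phi$ after relabeling. Step 4 then determines the weights and the vectors $v_{n-r}(W_i)$.

The next lemma supplies the matching upper bound.

**Lemma C.1.** *If $2\le K\le g_{h+1}$, generic $K$-mixtures are not $(n,n-r(K)+1)$-identifiable.*

*Proof.* Choose a connected $F$ with $n-r+1>n/2$ vertices. Every monomial of $R_n$ containing $x_F$ has the form $x_Fm$, where $m\in R_{r-1}$ does not contain $x_F$. Since $g_{r-1}<K$, there is a nonzero $\delta\in\mathbb R^K$ such that

$$\sum_i\pi_i\delta_im(x_i)=0\qquad(m\in R_{r-1}).$$

Add a small multiple of $\delta$ to the $F$-coordinates of the components. This preserves (1), and the new points remain in $S_n$. ∎

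## D. Proof of Theorem 3.1(b)

We first remove the large motifs from the problem. We then solve an interpolation problem for the remaining space $V$.

### D.1 Removing the large motifs

Call a variable *light* if its degree is at most $h$, and *heavy* otherwise. Let $\theta$ collect the weights and light coordinates of a generic mixture. For a polynomial $f$, write

$$[f]=\big(\sqrt{\pi_i}\,f(x_i)\big)_{i=1}^K,\qquad\text{so that}\qquad\langle[f],[g]\rangle=\mu(fg).$$

A prime denotes the same quantity for other parameters $\theta'$.

**Lemma D.1 (Lifting).** *Suppose $\theta'$ is close to $\theta$ and has the same moments on $V$.*

*(i) There is an orthogonal matrix $O$ with $O[f]=[f]'$ for all $f\in\Lambda$, and $O\to I$ as $\theta'\to\theta$.*

*(ii) For any orthogonal $O$ close to $I$ with this property, setting $[x_F]'=O[x_F]$ for every heavy variable extends $\theta'$ to a $K$-mixture with the same law on $n$ vertices.*

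*Proof.* (i) By (2), the two parameter values induce the same inner products on $\Lambda$. Choose $f_1,\dots,f_m\in\Lambda$ so that the vectors $[f_j]$ form an orthonormal basis of $[\Lambda]$. The vectors $[f_j]'$ are also orthonormal, and are close to them. Gram–Schmidt extends the two lists to nearby orthonormal bases of $\mathbb R^K$. Let $O$ send the first basis to the second. If $[f]=\sum_ja_j[f_j]$, then $f-\sum_ja_jf_j$ has norm zero for both parameter values. Hence $O[f]=[f]'$.

(ii) The new points are near interior points of $S_n$, so graphons realize them. The weights are positive, and sum to one because $1\in V$.

Monomials of $R_n$ without heavy variables lie in $V$. Every other monomial is $x_Fm$, with $x_F$ heavy and $\deg m\le n-h-1\le h+2$. All variables have degree at least two, so $m$ either lies in $\Lambda$ or is a single heavy variable. In both cases $[m]'=O[m]$, and the moment $\langle[x_F],[m]\rangle$ is preserved. ∎

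**Proof of Proposition 4.1.** Treat the weights as unconstrained. The map from $\theta\in\mathbb R^{K(d_h+1)}$ to its moments on $V$ is polynomial. Its Jacobian rank does not depend on the nonzero weights, and is constant near a generic point. This rank is at most $\dim V$, so the fiber through the point has positive dimension. Apply Lemma D.1. ∎

### D.2 Transversal blocks

From now on, assume $h\ge5$. Put

$$u=(1,e)\quad(n\text{ even}),\qquad u=(1,e,e^2,p,\tau)\quad(n\text{ odd}).$$

A *block* consists of a basis $u_1,\dots,u_q$ of $\mathbb R^q$ made of vectors of this form, together with vectors $b_i=(1,\alpha_i)$ for distinct real $\alpha_i$. Two blocks are *transversal* if the linear map

$$(w_i,w_i')_{i\le q}\longmapsto\sum_iu_i\otimes b_i\otimes w_i+\sum_iu_i'\otimes w_i'\otimes b_i'\tag{5}$$

from $(\mathbb R^2)^{2q}$ to $\mathbb R^q\otimes\mathbb R^2\otimes\mathbb R^2$ is an isomorphism.

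The use of two coordinates at a time is related to the induction of Abo & Brambilla (2009). They treat unrestricted vectors $u$, for which their results give the same ratio $q/2$. Here $u$ lies on a quadric when $q=5$. The commutator criterion below follows an idea of Strassen (1983).

**Lemma D.2.** *There are arbitrarily many pairwise transversal blocks.*

*Proof.* Define $Au_i=\alpha_iu_i$ and $A'u_i'=\alpha_i'u_i'$. Write a tensor as four slices $T_{00},T_{10},T_{01},T_{11}\in\mathbb R^q$. The first sum in (5) has slices $(v,Av,w,Aw)$, where $v,w$ determine the $w_i$. The second satisfies $T_{01}=A'T_{00}$ and $T_{11}=A'T_{10}$.

An element of the kernel therefore has $w=A'v$ and $(AA'-A'A)v=0$. Since both spaces have dimension $4q$, the blocks are transversal if the commutator is invertible. Its determinant is a rational function of the block parameters. It suffices to show that this function is not identically zero, since finitely many generic blocks are then pairwise transversal.

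A generic pair of matrices of size two or three has invertible commutator. One example is a diagonal matrix with distinct entries and a cyclic permutation matrix. For $q=2$, the matrices arising from blocks contain an open set, so we are done.

For $q=5$, give each block three vectors with $e=0$ and two with distinct nonzero values of $e$. Both $A$ and $A'$ then preserve the three-dimensional subspace on which the second and third coordinates vanish. On this subspace their eigenvectors have the form $(1,p,\tau)$. On the quotient they have the form $(e,e^2)$. The restrictions and the quotient maps thus range independently over open sets of $3\times3$ and $2\times2$ matrices. The commutator is block triangular, and both its diagonal blocks can be made invertible. ∎

### D.3 Interpolation

**Lemma D.3.** *Let $K_0=B_h+q\lfloor c_h/2\rfloor+3q$. If $f\in V$ and its gradient vanish at $K_0$ generic points of $\mathbb R^{d_h}$, then $f=0$.*

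*Proof.* This is a rank condition, so it suffices to construct one configuration of at most $K_0$ points with this property. The points need not lie in $S_h$.

Let $y$ be the variables of degree $h$, and $\xi$ those of smaller degree. Elements of $V$ have degree at most $2h+4<3h$, so

$$f=f_0(\xi)+\sum_ay_aL_a(\xi)+Q(u(\xi);y,y).$$

Here $f_0\in R^{h-1}_{2h+4}$ and $L_a\in R^{h-1}_{h+4}$, and $Q$ is a trilinear form symmetric in its last two arguments.

To check the last term, note that the coefficient of $y_ay_b$ in $R^h_n$ lies in $R_2$ for even $n$ and in $R_3$ for odd $n$. For odd $n$, products from $\Lambda$ add only the coefficient $e^2$. The possible coefficients are therefore spanned by the coordinates of $u$.

*Step 1: the lower terms.* Take $B_h$ points with $y=0$ and generic $\xi$. Each $L_a$ vanishes at these points, so $L_a=0$.

Suppose $f_0$ involves only variables of degree at most $s$, where $2\le s\le h-1$. Its derivative in a variable of degree $s$ lies in $R^s_{2h+4-s}$ and vanishes at the $B_h$ points. That derivative is therefore zero. Descending from $s=h-1$ to $s=2$ shows that $f_0$ is constant, and hence zero.

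*Step 2: the off-diagonal part of $Q$.* Each further point imposes $Q(u;y,\cdot)=0$. Split the $y$-space into $\lfloor c_h/2\rfloor$ coordinate planes $Y_\beta$ and at most one extra line. If the line exists, use $q$ points with the same nonzero $y$ on it and with $u$ running through a basis. This removes every term involving that line.

Assign pairwise transversal blocks to the planes. For block $\beta$, take the $q$ points with $u=u_i$ and $y=b_i\in Y_\beta$. For $\beta\ne\beta'$, the restriction of $Q$ to $\mathbb R^q\otimes Y_\beta\otimes Y_{\beta'}$ annihilates the image of (5). It is therefore zero.

*Step 3: the diagonal part of $Q$.* Take $q$ points for which $u$ runs through a basis and $y$ is the sum of the first basis vectors of all the planes. Repeat with the second basis vectors. Since $Q$ is block diagonal, these $2q$ points force $Q=0$. ∎

**Completing the proof.** By (3), the hypothesis of Theorem 3.1(b) gives $K-1\ge K_0$. Fix $i$. Consider the differential of the moment map on $V$ with respect to the unconstrained weights and light coordinates of the other components. A polynomial $f\in V$ annihilates its image exactly when $f$ and $\nabla f$ vanish at those $K-1$ points. By Lemma D.3, the differential is surjective.

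The implicit function theorem now compensates any small change of $(\pi_i,v_h(W_i))$ by small changes in the other components, preserving all moments on $V$. Lemma D.1 turns this into a mixture with the same law. Because the edge densities are distinct, changing the weight or edge density of component $i$ changes $\sum_j\pi_j\delta_{v_2(W_j)}$. ∎

## E. Proofs of Theorem 3.1(a) and Theorem 3.3(b, c)

For even $n$, Theorem 3.1(a) follows from Theorem 3.3(a). Let $n=2h+3$ be large and $K\le(\frac52-\varepsilon_n)g_h$. By (3), (4) and $g_{h+1}/g_h\to\infty$,

$$K\le\tfrac52c_h-14\qquad\text{and}\qquad K\le g_{h+1}.\tag{6}$$

### E.1 Recovering unobserved moments

The first step is a flat extension argument of the kind used by Curto & Fialkow (1996).

**Lemma E.1.** *Let $\mu$ be generic, and let $\mu'$ have at most $K$ components and the same law. Then $\mu'$ has exactly $K$ components, and some orthogonal $O$ satisfies $[f]'=O[f]$ for all $f\in R_{h+2}$. In particular, their moments agree on $V$.*

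*Proof.* Let $M$ and $N$ have columns $[m]$, with $m$ ranging over the monomials of $R_{h+1}$ and $R_{h+2}$ respectively. The law determines $M^\top M$ and $M^\top N$. By (6), $M$ generically has rank $K$. The matrix $M'$ has the same Gram matrix, so it also has rank $K$, and $\mu'$ has $K$ components.

With $+$ denoting the pseudoinverse, $M(M^\top M)^+M^\top=I_K$. Therefore

$$N^\top N=(M^\top N)^\top(M^\top M)^+(M^\top N).$$

The same identity holds for $\mu'$. Thus $N$ and $N'$ have equal Gram matrices, which gives $O$. ∎

### E.2 Uniqueness of the tensor decomposition

In this appendix, let $y\in\mathbb R^D$ list the constant $1$ and all variables of degrees $4,\dots,h$. Then $D\ge c_h+1$. Keep $u=(1,e,e^2,p,\tau)$, and write symmetric tensor products by juxtaposition. The entries of $u\otimes y^2$ lie in $V$. By Lemma E.1, every competing mixture has the same tensor

$$\mathcal T=\sum_{i=1}^K\pi_i\,u_i\otimes y_i^2.\tag{7}$$

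Let $X\subset\mathbb P(\mathbb C^5\otimes S^2\mathbb C^D)$ consist of the classes of $u\otimes y^2$, where $u$ lies on the quadric $u^{(0)}u^{(2)}=(u^{(1)})^2$. This variety is irreducible and spans its ambient space. We use the following result.

**Theorem (Massarenti & Mella, 2024, Theorem 1.5).** *Let $X\subset\mathbb P^N$ be an irreducible nondegenerate complex variety of dimension $m$, with nondegenerate Gauss map. Suppose $(K+1)m+K\le N$ and $X$ is not $(K+1)$-defective. Then a general point of its $K$-th secant variety lies on a unique $(K-1)$-plane spanned by $K$ points of $X$.*

The trisecant lemma states that, when $K\le N-m$, the span of $K$ general points meets $X$ only in those points (Chiantini & Ciliberto, 2002). Hence the $K$ summands are unique. By Terracini's lemma, the inequality and the non-defectivity hypothesis both hold if the affine tangent spaces at some $K+1$ smooth points are linearly independent.

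*The Gauss map.* At a smooth point, the affine tangent space consists of the tensors

$$\dot u\otimes y^2+u\otimes yw,$$

with $\dot u$ tangent to the quadric and $w\in\mathbb C^D$. Contracting the first factor gives exactly the quadratic forms divisible by $y$, which determines $y$ up to scale. Reducing modulo $\mathbb C^5\otimes y^2$ then determines $u$ up to scale. The Gauss map is thus injective on the smooth locus, and so is nondegenerate.

**Lemma E.2.** *There are $5\lfloor(D-5)/2\rfloor$ smooth points of $X$ with linearly independent affine tangent spaces.*

*Proof.* Write $\mathbb C^D=Z\oplus\bigoplus_\beta Y_\beta$, where each $Y_\beta$ is a plane and $\dim Z\in\{5,6\}$. Assign pairwise transversal blocks to the planes. For $i$ in block $\beta$, put $y_i=b_i+z_i$. Here $b_i\in Y_\beta$, and the five vectors $z_i\in Z$ of each block are independent. The points are smooth because each $u_i$ has first coordinate $1$.

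Suppose that

$$\sum_i\big(\dot u_i\otimes y_i^2+u_i\otimes y_iw_i\big)=0.\tag{8}$$

We show that each summand vanishes. Write $w_i^\beta$ and $w_i^Z$ for the components of $w_i$.

For $\beta\ne\beta'$, the $Y_\beta Y_{\beta'}$ component of (8) has the form (5). Transversality gives $w_i^{\beta'}=0$ whenever $i$ is outside block $\beta'$.

The $Y_\beta Z$ component now reads

$$\sum_{i\in\beta}\Big((2\dot u_i\otimes b_i+u_i\otimes w_i^\beta)\otimes z_i+u_i\otimes b_i\otimes w_i^Z\Big)=0.$$

Since the $z_i$ are independent, for every $i\in\beta$ we get

$$2\dot u_i\otimes b_i+u_i\otimes w_i^\beta\in\operatorname{span}\{u_j\otimes b_j:j\in\beta\}.$$

Expand $\dot u_i=\sum_{j\in\beta}a_ju_j$. For $j\ne i$, the coefficient of $u_j$ shows that $a_jb_i$ is a multiple of $b_j$, so $a_j=0$. Thus $\dot u_i=a_iu_i$. Replacing $w_i$ by $w_i+a_iy_i$, we may assume $\dot u_i=0$, still with $w_i\in Y_\beta\oplus Z$.

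Only block $\beta$ contributes terms involving $Y_\beta$ to (8). Its vectors $u_i$ are independent, so each $y_iw_i$ lies in $S^2Z$. Since $y_i\notin Z$, this forces $w_i=0$. ∎

By (6), $K+1\le5\lfloor(D-5)/2\rfloor$. The cited theorem therefore applies.

The tensors $\pi u\otimes y^2$, with $u$ and $y$ having first coordinate $1$, are Zariski dense in the cone over $X$. So (7) has a unique decomposition outside a proper algebraic set of parameters. This set can be taken invariant under a common rescaling of the weights, so it does not contain $\{\sum_i\pi_i=1\}$. Real parameters are Zariski dense, so uniqueness holds for generic mixtures.

Each summand of (7) determines $\pi_i$, $u_i$ and $y_i$, and hence $v_h(W_i)$. This proves Theorem 3.1(a). ∎

### E.3 The transition at $2g_h$

Relabel a competing mixture so that its weights and light coordinates equal those of $\mu$. The matrix $O$ in Lemma E.1 then fixes $[\Lambda]$ pointwise. Since $\Lambda=R^h_{h+2}$, generically

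$$\dim[\Lambda]=\min\{K,g(h+2,h)\}.$$

In Theorem 3.3(b), equations (3) and (4) give $K\le g(h+2,h)$. Hence $O=I$, and all coordinates of degree at most $h+2$ agree. Here $r(K)=h+1$, so Lemma C.1 shows that $h+2$ is maximal.

In Theorem 3.3(c), they give $K\ge g(h+2,h)+2$. Fix a connected $F$ on $h+1$ vertices. Generically $[x_F]\notin[\Lambda]$. Since $[\Lambda]^\perp$ has dimension at least two, there are arbitrarily small rotations that fix $[\Lambda]$ pointwise and move $[x_F]$. Lemma D.1(ii), with $\theta'=\theta$, gives a mixture with the same law, weights and edge densities but different $F$-densities. Thus $k^*=h$. ∎

## F. Proof of Proposition 3.4

Suppose $n\ge(2K-1)k$. Then (1) determines the moments of all products of at most $2K-1$ coordinates of $v_k$. The difference of two candidate measures has at most $2K$ atoms. A product of at most $2K-1$ affine functions can equal one at any chosen atom and vanish at the others. Every atom of the difference therefore has mass zero.

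Suppose $n<(2K-1)k$. Fix an interior point $x$ of $S_n$ and a connected motif $F$ on $k$ vertices. For $j=0,\dots,2K-1$, obtain $x^{(j)}$ by adding $j\delta$ to the $F$-coordinate of $x$. For small $\delta>0$, graphons realize all these points.

Give $x^{(j)}$ the weight $2^{2-2K}\binom{2K-1}{j}$. The even indices and the odd indices define two $K$-mixtures with different $F$-densities. In any $f\in R_n$, the exponent of $x_F$ is at most $2K-2$. Its finite difference of order $2K-1$ therefore vanishes, so the two mixtures have the same moments (1). ∎

## G. Scope and Limitations

**Transition windows.** We locate each transition within a relative error $O(2^{-n/8})$, but do not determine the exact integer for every $n$. Theorem 3.3(a) and Propositions 3.4 and 4.1 hold without a large-$n$ assumption.

**Model class.** The graphs share one size, the number of components is bounded by $K$, and competing graphons are unrestricted. Structured families can have other thresholds. In particular, the seven specific graphons of Azizpour et al. are not generic in our sense, since two of them have edge density $1/2$.

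**Estimation.** The constant in the $T^{-1/2}$ rate depends on the mixture. For odd $n$ and $K>g_h$, we prove uniqueness but give no efficient recovery algorithm.
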